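# Time- versus Event-Triggered Consensus with One-Hop Broadcasts: A Sharp Linear Gap on Regular Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** When every transmission resets an entire network of noisy single integrators, level-triggered control is known to be worse than periodic control for many agents, but the cost ratio tends to one. We study $d$-regular networks of $N$ agents in which a broadcast updates only the sender and its neighbors, without loss or delay. At equal average rates, we compare the quadratic disagreement under a common threshold with that under the best periodic schedule, using a reset input that is optimal for both. We prove that the largest cost ratio over all $d$-regular graphs is asymptotic to $d/12$. It is attained asymptotically on complete bipartite graphs, where one side silences the other. A loss of order $N$ occurs on every regular bipartite graph with degree proportional to $N$. Conversely, with the reset input, no causal triggering rule improves on periodic control by more than a fraction $O((\ln d/d)^{1/3})$. Level-triggering wins for all $N$ if $d\le3$. It strictly loses for large $d$ if three-hop neighborhoods contain at most $(d+1)^{16/15}$ agents.

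**Keywords:** Event-triggered control, consensus, networked control systems, symmetry breaking.

## I. Introduction

For one noisy integrator, Åström and Bernhardsson [1] found that event-triggered control (ETC) with a fixed threshold has one third of the cost of time-triggered control (TTC) at the same average rate. Packet loss and delay can reverse this ordering [2], [3]. For multi-agent systems, the survey [4] noted the lack of such quantitative comparisons.

Meister, Aurzada, Lifshits, and Allgöwer [5] supplied one for consensus with all-to-all communication. They proved that level-triggering is worse than TTC for sufficiently many agents, even over a perfect channel, and that the cost ratio tends to one. They named general topologies as a next step. The journal version [6] admits any connected graph, but it makes each event known to all agents at once, for example by flooding. The graph then cancels from the cost ratio. Further work treats the triggering norm [7], shared channels [8], consistent rules on complete graphs [9], and the information used by the controller [10]. To our knowledge, a transmission reaches the whole system in all of these comparisons.

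This leaves open what role the topology plays, and whether the reversal in [5] can be more than a marginal effect. We address both questions by letting broadcasts travel one hop. For a connected $d$-regular graph $G$ on $N$ agents, let $\rho(G)$ be the cost of level-triggering with a common threshold, divided by the best periodic cost at the same rate. Both schemes use an optimal input, which resets the agents reached by a broadcast. Our main result is
$$
\sup_G\rho(G)\sim \frac d{12},\qquad \inf_G\rho(G)\to1\qquad(d\to\infty).
$$
The supremum is attained asymptotically on the complete bipartite graph $K_{d,d}$. If both schemes instead use the state-copying input of [5], the ratio on that graph is at least $e^{c\sqrt N}$ for large $N$. A linear loss persists on all dense regular bipartite graphs. With the reset input, the lower bound $1-o(1)$ holds for every causal triggering rule, including centralized ones. Finally, $\rho(G)<1$ for $d\le3$, whereas $\rho(G)>1$ for large $d$ under a growth condition on three-hop neighborhoods. Neither of these last two statements restricts $N$.

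The large losses arise because a broadcast postpones the broadcasts of the neighbors. Similar suppression occurs in the Trickle protocol [11] and in inhibitory neural networks [12], and starvation on complete partite graphs is known for random-access networks [13]. These are the closest precedents that we know for the mechanism.

Section II describes the model, and Section III contains the results. Section IV lists examples, and Section V closes with open questions.

## II. Setup and Problem Formulation

Let $G$ be a connected $d$-regular graph on $N\ge2$ agents with Laplacian $L$, and put $D=d+1$. Write $B_k(i)$ for the set of agents within distance $k$ of $i$, including $i$. The agents obey
$$
\mathrm dx_i=u_i\,\mathrm dt+\mathrm dv_i,\qquad x_i(0)=0,
$$
with independent standard Brownian motions $v_i$.

A *broadcast* by $j$ is an *event* for each agent in $B_1(j)$ and for no other agent. The *age* $a_i(t)$ is the time since the latest event of $i$, with $a_i(0)=0$. The noise accumulated since then is
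$$e_i(t)=v_i(t)-v_i(t-a_i(t)).$$
The cost and the rate per agent are
$$
J=\limsup_{M\to\infty}\frac1M\int_0^M\frac{\mathbb E[x^\top Lx]}{Nd}\,\mathrm dt,\qquad
r=\limsup_{M\to\infty}\frac{\mathbb E[\#\text{ broadcasts in }(0,M]]}{NM}.
$$

As in [6], an admissible input $u_i$ may depend on time, on received messages, and on local information up to the latest event of $i$. We consider two impulsive inputs.

- With the *reset input*, each agent cancels its accumulated noise at each of its events, so $x=e$. This is the one-hop version of [6, Section 3.2, Example 3].
- With the *copy input* of [5], the neighbors of the sender jump to the sender's state.

On the complete graph, both give the cost of [5] divided by $N(N-1)$. The reset input does not use the content of messages, but Fact 1 shows that it is optimal for the two schemes below. **We use the reset input unless stated otherwise.**

Under TTC, a finite list of senders and broadcast times is repeated periodically. Let $\theta$ be the infimum of $Jr$ over such schedules. By rescaling time, the infimal TTC cost at rate $r$ is $\theta/r$. Under ETC, agent $i$ broadcasts when
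$$
|e_i(t)|\ge\Delta. \tag{1}
$$
The cost ratio at equal rates is
$$
\rho(G)=J_{\rm ET}\,r_{\rm ET}/\theta .
$$
By Brownian scaling it does not depend on $\Delta$, so we set $\Delta=1$.

*Remark 1.* On a regular graph all agents enter the cost with equal weight. This is the setting in which a common threshold is natural, cf. [6, Remark 9].

## III. Main Results

The letters $c,C$ denote positive constants that may change from line to line. They are absolute, except in Lemma 1 and Theorem 3, where they depend on a parameter $\gamma$.

### A. Preliminaries

The four facts below are proved in the appendix. Let $T$ be the exit time from $(-1,1)$ of a standard Brownian motion $v$, and define
$$
S(a)=\mathbb P(T>a),\quad F=1-S,\quad h=-S'/S,\quad m(a)=\mathbb E[v(a)^2\mid T>a].
$$

**Fact 1.** Under TTC and under (1), the reset input minimizes $J$ among admissible inputs. With this input, $\mathbb E[x^\top Lx]$ equals $d\sum_i\mathbb E[a_i]$ under TTC and $d\sum_i\mathbb E[m(a_i)]$ under (1).

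**Fact 2.** The hazard rate $h$ is nondecreasing, with $h(0)=0$, $h\le\bar h:=\pi^2/8$, and
$$
h(a)\sim\sqrt{2/\pi}\;a^{-3/2}e^{-1/(2a)}\qquad(a\to0). \tag{2}
$$
The weight $w=h+1/D$ satisfies $w'\le\beta w$ with $\beta=C\ln^2D\ge1$. The function $m(a)=1-\mathbb E[T-a\mid T>a]$ is nondecreasing, and
$$
m'=1-h(1-m),\qquad 0\le a-m(a)\le F(a)/S(a). \tag{3}
$$

**Fact 3.** The broadcasts under (1) have the same law as those in the following construction. Each agent $j$ has an independent Poisson process of *candidates* $(t,\ell)$ with intensity $\mathrm dt\otimes\mathrm dh(\ell)$. A candidate is accepted as a broadcast if and only if $\ell\le a_j(t-)$. The age process has a stationary version that is a function of the candidates. From any initial ages, the process almost surely coincides with this version after a finite time.

Write $\langle\cdot\rangle$ for the stationary expectation, averaged over the agents. In Fact 4 and Section III-C, we abbreviate
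$$
J=J_{\rm ET}=\langle m(a_i)\rangle,\quad r=r_{\rm ET}=\langle h(a_i)\rangle,\quad A=\langle a_i\rangle,\quad \mu=Dr .
$$
Thus $\mu$ is the average event rate of an agent.

**Fact 4.** The stationary age of a uniformly chosen agent has density
$$p(a)=\mu S(a)\exp\Big(-\int_0^a\lambda\Big)$$
for a function $0\le\lambda\le d\bar h$. Moreover,
$$
\mu\ge1,\qquad r\le6J\le\frac{2r+3}5,\qquad A\le J+2r, \tag{4}
$$
$$
\int\lambda p=d\,r,\qquad\int\lambda mp=1-r, \tag{5}
$$
and, for all $\eta>0$ below an absolute constant,
$$
J\le\sqrt\eta+\tfrac16\langle \mathbf 1_{a_i\ge\eta}\rangle. \tag{6}
$$

### B. Time-Triggered Control

The optimal schedule depends on the graph. We avoid computing it by showing that any random schedule gives an upper bound on $\theta$.

**Theorem 1.** Consider any random set of broadcasts in $(0,M]$. Let $r_M$ be its expected size divided by $NM$, and let $A_M$ be the expected age averaged over agents and time. Then
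$$
A_M\ge\frac{\theta}{r_M+1/M}. \tag{7}
$$
In particular, the product of rate and mean age of any stationary schedule is at least $\theta$. Furthermore,
$$
\frac1{2D}\le\theta\le\frac1D,\qquad \theta(K_{d,d})\le\frac1{2d}. \tag{8}
$$

*Proof.* Take a realization with $n$ broadcasts, add a broadcast by every agent at time $M$, and repeat periodically. By Fact 1, its mean age is at least $\theta/(n/(NM)+1/M)$. Jensen's inequality gives (7). Letting $M\to\infty$ gives the stationary statement, since starting with zero ages can only lower the ages.

Independent Poisson broadcasts at rate $1/D$ per agent have mean age one, so $\theta\le1/D$. Under a periodic schedule of rate $r$, an agent with event rate $\mu_i$ has mean age at least $1/(2\mu_i)$. The average of the $\mu_i$ is at most $Dr$, so convexity gives $\theta\ge1/(2D)$. On $K_{d,d}$, one broadcast from each side at every integer time gives cost $1/2$ at rate $1/d$. ∎

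### C. Event-Triggered Control

Call an independent set $I$ of agents *$\gamma$-dominant* if every agent outside $I$ has at least $\gamma N$ neighbors in $I$. We first show that such a set can silence all other agents for a long time.

**Lemma 1.** For $\gamma\in(0,1/2]$, there is $c_1>0$ such that the following holds for large $N$, with $H=e^{c_1\sqrt N}$. Let $I$ be $\gamma$-dominant, and suppose all agents outside $I$ have age at most $N^{-1/4}$ at time $0$. Then, with probability at least $e^{-N^{1/3}}$, none of them broadcasts in $(0,H]$.

*Proof.* For $s\le\min(t,1)$, call $j\in I$ *sure* on $(t,t+\sigma]$ with lag $s$ if it has no candidate in $(t-s,t]$ and has a candidate with $\ell\le s$ in $(t,t+\sigma]$. For $\sigma\le1$, this has probability at least $c\sigma h(s)$, independently over $j$. If no outside agent broadcasts up to time $t+\sigma$, a sure agent broadcasts in $(t,t+\sigma]$.

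Put $t_0=2/(3\ln N)$. By (2), $h(t_0+O(N^{-1/8}))=N^{-3/4+o(1)}$. We use two grids:

- intervals of length $N^{-1/8}$ covering $(t_0-2N^{-1/8},2]$, with lag $t_0-2N^{-1/8}$;
- intervals of length $N^{-1/2}$ covering $(1,H]$, with lag $1$.

Let $E_1$ be the event that every outside agent has a sure neighbor in $I$ on every grid interval. For small $c_1$ and large $N$,
$$
\mathbb P(E_1^c)\le CN^{9/8}\exp(-N^{1/8-o(1)})+CN^{3/2}He^{-c\sqrt N}\le\tfrac12 .
$$

Let $E_2$ be the event that no outside agent has a candidate $(t,\ell)$ with $0<t\le H$ and $\ell\le\eta(t)$, where
$$
\eta(t)=\begin{cases}t_0+N^{-1/4},&t\le t_0,\\ 2N^{-1/8},&t_0<t\le2,\\ 2N^{-1/2},&t>2.\end{cases}
$$
For $c_1<1/4$, relation (2) bounds the expected number of these candidates by $N\int_0^Hh(\eta(t))\,\mathrm dt\le N^{1/4+o(1)}$. The events $E_1$ and $E_2$ involve different agents, so they are independent. Hence $\mathbb P(E_1\cap E_2)\ge e^{-N^{1/3}}$ for large $N$.

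Suppose that both occur and that the first outside broadcast is at time $t\le H$. The initial condition and $E_1$ bound the sender's age by $\eta(t)$. This contradicts $E_2$. ∎

Silencing may be unlikely, but its duration far outweighs its small probability. This leads to the main theorem.

**Theorem 2.** As $d\to\infty$, the following hold.

1. Uniformly over connected $d$-regular graphs, $\rho(G)\le(1+o(1))\,d/12$. Along graphs with independence number $o(N)$, we have $\rho(G)=o(d)$.
2. The ratio on $K_{d,d}$ satisfies $\rho(K_{d,d})\sim d/12=N/24$.
3. If both schemes use the copy input, the cost ratio on $K_{d,d}$ at equal rates is at least $e^{c\sqrt N}$.

*Proof.* **Part 1.** By (4) and (8), $\rho\le2DJr\le12DJ^2$. We therefore bound $J$.

Fix a small $\eta>0$ and an integer $n<d$. In the stationary state, let $O$ be the set of agents of age at least $\eta$. Let $O'\subset O$ consist of those with fewer than $n$ neighbors in $O$.

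If $i\in O\setminus O'$, then $i$ had no event during the last $\eta/2$ time units, although its event intensity was at least $nh(\eta/2)$ throughout. The indicator of having had no event, multiplied by the exponential of the integrated intensity, is a martingale of mean one. Thus
$$
\mathbb P(i\in O\setminus O')\le e^{-n\eta h(\eta/2)/2}.
$$

Counting the edges that leave $O'$ gives $(d-n)|O'|\le d(N-|O'|)$. Also $|O'|\le n\alpha$, where $\alpha$ is the independence number, because the graph induced on $O'$ has maximum degree below $n$. By (6),
$$
J\le\sqrt\eta+\frac16\left(\min\Big\{\frac d{2d-n},\frac{n\alpha}N\Big\}+e^{-n\eta h(\eta/2)/2}\right).
$$
Let $d\to\infty$, then $n\to\infty$, and then $\eta\to0$. We obtain $J\le1/12+o(1)$ in general, and $J=o(1)$ if $\alpha=o(N)$.

**Part 2.** Each side of $K_{d,d}$ is $\frac12$-dominant. Call a broadcast a *switch* if the preceding broadcast came from the other side, and let $\zeta$ be the total stationary rate of switches.

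Just after a switch, all agents opposite the sender have age zero. By Lemma 1 and the strong Markov property, no further switch occurs for time $H$ with probability at least $e^{-N^{1/3}}$. Switches with this property are at least $H$ apart, so their rate is at most $1/H$. Consequently,
$$
\zeta\le e^{N^{1/3}}/H\to0. \tag{9}
$$

Fix $n$ and consider the side that broadcast last before time $0$. For an agent $i$ on this side, let $R_i$ be the number of broadcasts that it would make in $(0,n]$ if it heard nothing. This is a renewal count with mean spacing one and mean initial delay at most one. Wald's identity gives $\mathbb E[R_i]\ge n-1$.

Unless a switch occurs in $(0,n]$, the actual count equals $R_i$. Such a switch has probability at most $n\zeta$, and $R_i$ is dominated by a Poisson variable of mean $\bar hn$. The Cauchy–Schwarz inequality gives
$$2d\,rn\ge d(n-1-o(1)).$$
Since $n$ is arbitrary, $r\ge1/2-o(1)$. By (4) and (8),
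$$
\rho\ge2d\,Jr\ge d\,r^2/3\ge(1-o(1))\,d/12 .
$$
Part 1 provides the matching upper bound.

**Part 3.** Under TTC, let one agent broadcast and let an agent on the other side broadcast just afterwards. As their separation tends to zero, this restores consensus. The infimal TTC cost at rate $r$ is thus still at most $1/(2d\,r)$, which is at most one by (4).

Under ETC, the broadcast times do not depend on the input. Put $n=He^{-N^{1/3}}/4$. For large $t$, a switch occurs in $(t-n,t]$ with probability at most $0.3$, by (9) and Fact 3.

Take two agents $i,i'$ on the side that broadcast last before $t-n$. Without a switch, neither applies an input in $(t-n,t]$. Then $x_i(t)-x_{i'}(t)$ equals its value at $t-n$ plus the increment of $v_i-v_{i'}$. Given the past at $t-n$, this sum is Gaussian with variance $2n$. Its modulus is below $\sqrt n/2$ with probability less than $0.3$.

Hence $(x_i-x_{i'})^2\ge n/4$ with probability at least $0.4$. Since $x^\top Lx\ge\frac d2(x_i-x_{i'})^2$, the ETC cost is at least $n/(20N)\ge e^{c\sqrt N}$. ∎

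The linear loss does not require the symmetry of $K_{d,d}$.

**Theorem 3.** For every $\gamma\in(0,1/2]$, there is $c>0$ such that $\rho(G)\ge cN$ for all sufficiently large connected regular graphs with a $\gamma$-dominant set. This includes all such graphs that are bipartite and have $d\ge\gamma N$.

*Proof.* Let $I$ be $\gamma$-dominant. Since $D\ge\gamma N$ and $\rho\ge Dr^2/6$, it suffices to bound $r$ from below. Suppose $r\le\varepsilon$, where $\varepsilon>0$ will be chosen depending only on $\gamma$. Put
$$W(t)=\sum_jw(a_j(t)),\qquad W_0=4\varepsilon N.$$
For large $N$, Markov's inequality gives $\mathbb P(W(0)\le W_0)\ge1/2$ in the stationary state.

*Step 1: reaching the initial condition of Lemma 1.* Fix ages with $W(0)\le W_0$, and give agent $k$ the weight $w(a_k(0))$. By averaging, for any set of outside agents, some member of $I$ is adjacent to at least a fraction $\gamma$ of its weight.

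Put $q=\sqrt{1-\gamma}$. Greedily choose distinct $j_1,\dots,j_n\in I$ so that the outside agents adjacent to none of $j_1,\dots,j_s$ have total weight at most $q^{2s}W_0$. Every weight is at least $1/N$, so all outside agents are covered with $n\le C\ln N$. Let $s(k)$ be the first index for which $j_{s(k)}$ is adjacent to $k$. Set
$$
\tau=N^{-1/4},\qquad t_s=\min\{q^{-s}W_0^{-1/2},\tau\}.
$$
Consider two independent requirements.

- (a) Each $j_s$ has a candidate in $(t_s/2,t_s]$ with $\ell\le t_s/2$.
- (b) No outside agent $k$ has a candidate in $(0,t_{s(k)}]$ with $\ell\le a_k(0)+\tau$, or a candidate in $(0,\tau]$ with $\ell\le\tau$.

Assume both, and suppose that $k$ makes the first outside broadcast in $(0,\tau]$. By (b), it occurs after $t_{s(k)}$. By (a), agent $j_{s(k)}$ has broadcast by then. The age of $k$ is therefore at most $\tau$, which contradicts (b). So the outside agents are silent on $(0,\tau]$, and all of them have age at most $\tau$ at time $\tau$.

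By (2), requirement (a) has probability at least $\exp(-\sum_s2/t_s)$, where
$$\sum_s1/t_s\le C\sqrt{W_0}+nN^{1/4}.$$
Since $\beta\tau\le1$ for large $N$, we have $h(a+\tau)\le e\,w(a)$. The expected number of candidates forbidden by (b) is thus at most
$$
e\sum_st_s\,q^{2(s-1)}W_0+N\tau h(\tau)\le C\sqrt{W_0}+1 .
$$
Now apply Lemma 1 at time $\tau$. If $\varepsilon$ is small and $N$ is large, the outside agents are silent on $(0,H]$ with probability at least
$$
\exp\big(-C\sqrt{\varepsilon N}-2N^{1/3}\big)\ge H^{-1/2}.
$$

*Step 2: contradiction with stationarity.* Let $E_t$ be the event that

- $W(t)\le W_0$;
- the outside agents are silent on $(t,t+H]$;
- for every integer $1\le k\le H$, at least $|I|/4$ members of $I$ have no candidate in $(t+k-1,t+k]$.

Since $e^{-\bar h}>1/4$, Hoeffding's inequality shows that the last condition fails with probability at most $He^{-cN}$. Hence $\mathbb P(E_t)\ge H^{-1/2}/4$.

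On $E_t$, we have $W(t+k)\ge\gamma Nh(1)/4>W_0$ for $1\le k\le H$, provided $\varepsilon$ is small. The events $E_0,\dots,E_{\lfloor H\rfloor}$ are therefore disjoint. Their probabilities sum to at least $\sqrt H/4>1$, a contradiction. ∎

At small degree, in contrast, no number of agents reverses the single-loop ordering.

**Theorem 4.** If $d\le3$, then $\rho(G)<1$ for every connected $d$-regular graph.

*Proof.* By (4) and (8), $\rho\le Dr(2r+3)/15$. Equation (5) shows that $r<1$, which settles $d\le2$.

Let $d=3$ and $k=3\bar h$. By Fact 4, the measure $\lambda(a)p(a)\,\mathrm da$ has total mass $3r$, and its mass on $[0,a]$ is at most $4r(1-e^{-ka})$.

The reflection principle gives $F(1/8)\le4\,\mathbb P(v(1)>\sqrt8)<0.0095$. Thus (3) and the monotonicity of $m$ yield $m(a)\ge\min(a,1/8)-0.01$. By (5),
$$
1-r\ge r\int_0^{1/8}(4e^{-ka}-1)\,\mathrm da-0.03\,r>(0.275-0.03)\,r .
$$
Hence $r<0.81$, and $\rho<4\cdot0.81\cdot4.62/15<1$. ∎

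To prove strict inferiority at large degree, we replay the ETC broadcasts as a schedule and improve their timing. Call a broadcast by $j$ at time $t$ *$\delta$-movable* if no agent in $B_2(j)$ broadcasts in $(t,t+\delta]$, and if delaying its candidate by $\delta$ changes no acceptance decision.

**Lemma 2.** If $r_\delta$ is the stationary rate per agent of $\delta$-movable broadcasts, then
$$
\theta/r\le A-D\delta^2r_\delta/16 .
$$
The same holds for a Poisson schedule, in which all candidates are accepted, with its own rate and mean age.

*Proof.* A *gap* of an agent is the time between two of its consecutive events. For a broadcast $b$ by $j$, define
$$
g_b=\sum_{i\in B_1(j)}\big(\text{gap of $i$ ending at $b$}-\text{gap of $i$ starting at $b$}\big).
$$
Call $b$ *unbalanced* if $|g_b|\ge D\delta$. Delaying a movable broadcast by $\delta$ increases $g_b$ by $2D\delta$. So a movable broadcast that is not unbalanced becomes unbalanced.

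For a Poisson process $\Pi$ with intensity measure $\nu$ and measurable $\varphi\ge0$, the Mecke equation [14, Theorem 4.1] states
$$
\mathbb E\sum_{z\in\Pi}\varphi(z,\Pi)=\int\mathbb E[\varphi(z,\Pi\cup\{z\})]\,\nu(\mathrm dz).
$$
The candidate intensity is invariant under time shifts. Substituting the delayed candidate for $z$ shows that the rate of movable broadcasts that are not unbalanced is at most the rate of unbalanced broadcasts. The latter rate is therefore at least $r_\delta/2$.

Shift each unbalanced broadcast by $\psi_b=-(\delta/4)\operatorname{sign}g_b$, and put $\psi_b=0$ otherwise. The new schedule is stationary and has the same rate.

The mean age of an agent is half the sum of its squared gaps per unit time. Even if events change order, each new gap lies between the images of two originally consecutive events. We thus get an upper bound by keeping the original order. A gap $z$ from $b$ to $b'$ then contributes
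$$
\tfrac12(z+\psi_{b'}-\psi_b)^2\le\tfrac12z^2+z(\psi_{b'}-\psi_b)+\psi_{b'}^2+\psi_b^2 .
$$
After summing over agents, each unbalanced broadcast contributes a change of at most $\psi_bg_b+2D\psi_b^2\le-D\delta^2/8$. Theorem 1 completes the proof. ∎

**Theorem 5.** There is $d_0$ such that $\rho(G)>1$ for every connected $d$-regular graph with $d\ge d_0$ and $|B_3(i)|\le D^{16/15}$ for all $i$.

*Proof.* Put $\kappa=D^{1/15}$, and suppose $\rho\le1$. Apply Lemma 2 to the Poisson schedule of rate $1/D$ with $\delta=1/\kappa$. Its mean age is one and $r_\delta\ge1/(eD)$. Hence
$$
J\mu\le\theta D\le1-\frac1{16e\kappa^2}. \tag{10}
$$
In particular, $r\le6J\le6/\mu$.

*Step 1: the event rate is moderate.* For $\varepsilon>0$, define
$$
Y_i=\varepsilon\mu+\sum_{j\in B_1(i)}w(a_j),\qquad Z_i=m(a_i)/Y_i .
$$
Between broadcasts, Fact 2 gives $\dot Z_i\ge(1-h(a_i)-\beta m(a_i))/Y_i$. Broadcasts outside $B_1(i)$ cannot decrease $Z_i$. Events of $i$ set $Z_i$ to zero and have intensity at most $Y_i$.

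The bounded stationary process $Z_i$ has zero mean drift, and $\langle Y_i\rangle=(1+\varepsilon)\mu+1$. Jensen's inequality therefore gives
$$
\Big(1+\frac\beta{\varepsilon\mu}\Big)J\ge\frac1{(1+\varepsilon)\mu+1}-\frac r{\varepsilon\mu}.
$$
Using $J\mu\le1$ and $r\le6/\mu$, we get
$$J\mu\ge1-\varepsilon-\frac1\mu-\frac{\beta+6}{\varepsilon\mu}.$$
Choosing $\varepsilon=\sqrt{\beta/\mu}$ and comparing with (10) yields
$$
\mu\le C\beta\kappa^4. \tag{11}
$$

*Step 2: many broadcasts are movable.* Let $\Lambda_i=\sum_{k\in B_3(i)}w(a_k)$. Then $\langle\Lambda_i\rangle\le2\kappa\mu$, and $\Lambda_i(t+s)\le e^{\beta s}\Lambda_i(t)$ for $s\ge0$.

Put $R=70\beta\kappa\mu$, and cover $[0,2]$ by at most $3\beta$ intervals of length $1/\beta$. By Markov's inequality, the probability of $\sup_{[0,2]}\Lambda_i>R$, averaged over $i$, is at most $1/4$. Each agent has an event in $(0,2]$ with probability at least $1/2$, because its residual exit time has mean at most one.

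Call a broadcast by $j$ at $t$ *calm* if $\sum_{k\in B_2(j)}w(a_k(t-))\le R$. For $j\in B_1(i)$, we have $B_2(j)\subset B_3(i)$. So, on average, an agent has at least $1/4$ events in $(0,2]$ that are caused by calm broadcasts. Each broadcast reaches $D$ agents, so calm broadcasts have rate at least $1/(8D)$ per agent.

Put $\delta=1/(6R)\le1/\beta$. Call a calm broadcast *quiet* if no $k\in B_2(j)$ has a candidate in $(t,t+\delta]$ with $\ell\le a_k(t-)+\delta$. Given the past, this fails with probability at most $eR\delta<1/2$. Quiet broadcasts therefore have rate at least $1/(16D)$.

Delay a quiet broadcast $b$ by $\delta$. It is still accepted, and no other candidate of $B_2(j)$ is accepted in $(t,t+\delta]$ in either version. Afterwards, each agent in $B_1(j)$ is younger by $\delta$ until its next event.

If any decision changes, the first change must concern an originally accepted candidate whose sender $k$ had $b$ as its latest event, with $a_k-\delta<\ell\le a_k$. Each such candidate accounts for at most one $b$. The rate of these candidates is at most
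$$
\langle h(a_k)-h((a_k-\delta)_+)\rangle\le\delta\beta\,(r+1/D)\le\frac{2\delta\beta\mu}D\le\frac1{32D}.
$$
Thus $r_\delta\ge1/(32D)$.

*Step 3: comparison.* Lemma 2 and (4) give
$$
\frac\theta r\le J+\frac{2\mu}D-\frac{\delta^2}{512}.
$$
By (11),
$$\mu/\delta^2\le C\beta^2\kappa^2\mu^3\le C\beta^5\kappa^{14}=o(D).$$
Hence $\theta/r<J$ for large $d$, contradicting $\rho\le1$. ∎

*Remark 2.* On the complete graph, equidistant broadcasts attain $\theta=1/(2D)$, so Theorem 5 contains [5, Theorem 2]. On other graphs, the proof shows that a better periodic schedule exists but does not bound its period.

### D. Arbitrary Triggering Rules

One might hope to recover a substantial advantage by replacing (1). When all $n$ coordinates of an integrator are reset together, the optimal cost ratio is $n/(n+2)$, see [15] and [7, Proposition 2 and Remark 3]. With one-hop broadcasts, a rule can also choose which neighborhood to reset. The next theorem shows that this freedom is worth little at large degree. Its proof bounds a selection bias by the description length of the selection, an idea used for example in [16].

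**Theorem 6.** Consider any connected $d$-regular graph with the reset input. Let the broadcasts be adapted to a filtration in which $(v_1,\dots,v_N)$ is a Brownian motion, and let them have cost $J$ and rate $r\in(0,\infty)$. Then
$$
J\ge\Big(1-C\Big(\frac{\ln D}D\Big)^{1/3}\Big)\frac\theta r .
$$

*Proof.* Rescale so that $r=1/D$. Put $\varepsilon=(\ln D/D)^{1/3}$, $\tau=2/\varepsilon$, and $Q=L/d$. The matrix $Q$ has unit diagonal and eigenvalues in $[0,2]$. The squares of its off-diagonal entries sum to $N/d$.

Fix $t\ge\tau$, and divide $(t-\tau,t]$ into $D^3$ equal cells. A *pattern* $\omega$ is a set of pairs (sender, cell). For a fixed pattern, let $t-\hat a_i$ be the left endpoint of the last cell with a sender in $B_1(i)$, and set $\hat e_i=v_i(t)-v_i(t-\hat a_i)$. If there is no such cell, set
$$\hat a_i=\tau,\qquad \hat e_i=e_i(t-\tau)+v_i(t)-v_i(t-\tau).$$

Given the past at $t-\tau$, the vector $\hat e$ is Gaussian with covariance $\Sigma=\operatorname{diag}(\hat a_i)$. A nonzero mean only lowers the following Gaussian integral, so
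$$
\mathbb E\exp(-\tfrac\varepsilon2\hat e^\top Q\hat e)\le\det(\mathrm{Id}+\varepsilon\Sigma^{1/2}Q\Sigma^{1/2})^{-1/2}.
$$

Interpolate linearly from $\mathrm{Id}+\varepsilon\Sigma$ to the matrix on the right. The first derivative of $\ln\det$ vanishes at the start. All matrices on the segment are at least $\mathrm{Id}$, so the second derivative is at least $-(\varepsilon\tau)^2N/d=-4N/d$. Therefore $\mathbb E[Z_\omega]\le1$, where
$$
2\ln Z_\omega=\sum_i\ln(1+\varepsilon\hat a_i)-\frac{2N}d-\varepsilon\,\hat e^\top Q\hat e .
$$

We have $\sum_\omega D^{-4|\omega|}=(1+D^{-4})^{ND^3}\le e^{N/D}$. The realized pattern $\omega^*$ thus satisfies $\mathbb E[D^{-4|\omega^*|}Z_{\omega^*}]\le e^{N/D}$. From now on, evaluate $\hat a$ and $\hat e$ at $\omega^*$. Jensen's inequality gives
$$
\varepsilon\,\mathbb E[\hat e^\top Q\hat e]\ge\sum_i\mathbb E\ln(1+\varepsilon\hat a_i)-\frac{4N}d-8\ln D\;\mathbb E|\omega^*|. \tag{12}
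$$

Next, $\ln(1+\varepsilon\hat a_i)\ge1-e^{-\varepsilon a_i}$. Indeed, either $\hat a_i\ge a_i$, or the left side equals $\ln3>1$. The quantity $(1-e^{-\varepsilon a_i})/\varepsilon$ is the conditional mean age after adding independent Poisson broadcasts at rate $\varepsilon/D$ per agent. By (7), its expected average over agents and time has lower limit at least $\theta D/(1+\varepsilon)$.

The time average of $\mathbb E|\omega^*|$ has upper limit at most $N\tau/D$. Dividing (12) by $\varepsilon N$, we see that the time average of $\mathbb E[\hat e^\top Q\hat e]/N$ has lower limit at least $\theta D/(1+\varepsilon)-C\varepsilon$.

Finally, $|e_i-\hat e_i|$ is at most the largest oscillation of $v_i$ in a cell. Summing fourth moments over the cells gives $\mathbb E(e_i-\hat e_i)^2\le C\tau D^{-3/2}\le C\varepsilon^2$. Since
$$e^\top Qe\ge(1-\varepsilon)\hat e^\top Q\hat e-\frac2\varepsilon|e-\hat e|^2,$$
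we obtain $J\ge\theta D-C\varepsilon$. The claim follows from $\theta D\ge1/2$. ∎

**Corollary 1.** Over connected $d$-regular graphs, as $d\to\infty$,
$$\sup_G\rho(G)\sim d/12,\qquad \inf_G\rho(G)\to1.$$

*Proof.* The first statement follows from Theorem 2. Theorem 6 gives $\inf_G\rho(G)\ge1-o(1)$. On complete graphs, $\rho\to1$ by [5, Corollary 1] and Remark 2. ∎

## IV. Examples

The table collects consequences of the theorems for the reset input. No entry rests on simulation.

| Network | Cost ratio $\rho$ | Source |
|---|---|---|
| Ring or cubic graph, any $N$ | below $1$ | Theorem 4 |
| Ring with $d/2$ neighbors on each side, $d$ large, any $N>d$ | above $1$ | Theorem 5 |
| Complete graph, $N$ large | above $1$, tends to $1$ | [5] |
| Regular bipartite, $d\ge\gamma N$ with $\gamma$ fixed | $\Theta(N)$ | Theorems 2, 3 |
| $K_{d,d}$ | $\sim N/24$ | Theorem 2 |

The last constant has a simple interpretation. Half of the agents behave like isolated loops, each with rate $1$ and cost $1/6$. The other half are reset almost continuously. Thus $r\to1/2$ and $J\to1/12$, while a round robin over pairs of opposite agents has cost $1/d$ at rate $1/2$. Even independent Poisson broadcasts beat level-triggering there by a factor asymptotic to $d/24$.

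## V. Conclusion

With one-hop broadcasts on regular graphs and the reset input, level-triggering retains an advantage at degree at most three, however many agents participate. At large degree, no causal rule gains more than a vanishing fraction over periodic control. Level-triggering can then lose a factor asymptotic to $d/12$, and this is the worst case. The loss needs neither packet loss nor delay, and it arises even when all agents and their positions in the graph are identical.

We have not shown that the growth condition in Theorem 5 can be removed. Without it, Theorem 6 gives only $\rho\ge1-o(1)$. The degrees between $4$ and $d_0$, the optimality of the exponent $1/3$, and irregular graphs also remain open.

## Appendix

### A. Proof of Fact 1

Let $\mathcal G_t$ be generated by the broadcast history up to $t$ and by each $v_i$ up to the latest event of $i$. For an admissible input, $y=x-e$ is $\mathcal G_t$-measurable.

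By the strong Markov property, we may construct the noise by giving an agent a fresh Brownian path after each of its events. Under TTC, $\mathcal G_t$ reveals nothing about the current paths. Under (1), it reveals only that the current path of each agent $i$ has exit time larger than $a_i(t)$.

Given $\mathcal G_t$, the $e_i(t)$ are thus independent and centered. Their variances are $a_i(t)$ under TTC and $m(a_i(t))$ under (1). Hence
$$\mathbb E[x^\top Lx]=d\sum_i\mathbb E[e_i^2]+\mathbb E[y^\top Ly],$$
which is minimized by $y=0$. ∎

### B. Proof of Fact 2

We use the classical formulas for the Laplace transform and the density $f$ of $T$, see [17]:
$$
\mathbb E[e^{-sT}]=\frac1{\cosh\sqrt{2s}}=\prod_{k\ge0}\Big(1+\frac{8s}{\pi^2(2k+1)^2}\Big)^{-1},
$$
$$
f(a)=\sqrt{\frac2{\pi a^3}}\sum_{k\ge0}(-1)^k(2k+1)e^{-(2k+1)^2/(2a)}.
$$
They give (2), $\mathbb E[T]=1$, and $\mathbb E[T^2]=5/3$. They also show that $T$ is a sum of independent exponential variables, one of which has rate $\bar h$. Thus $f$ is log-concave, $h$ is nondecreasing, and $h\le\bar h$.

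For $a\le1$, log-concavity gives
$$f'(a)/f(a)\le(2/a)\ln\big(f(a)/f(a/2)\big)\le C/a^2.$$
Since $f'/f$ is nonincreasing, $h'/h=f'/f+h\le C\max(1,a^{-2})$ for all $a>0$. For $a\ge1/(4\ln D)$, this is at most $C\ln^2D$. For smaller $a$, relation (2) gives $h'(a)\le Ce^{-1/(4a)}\le C/D$. Thus $w'\le\beta w$.

Optional stopping yields $m(a)S(a)+F(a)=\int_0^aS$. This gives the formula for $m$ and (3). The mean residual lifetime is nonincreasing because $h$ is nondecreasing, so $m$ is nondecreasing. ∎

### C. Proof of Fact 3

By the construction in Appendix A, agent $j$ broadcasts with intensity $h(a_j)$ given the broadcast history. Accepted candidates have the same intensities, so the laws agree.

Fix a maximal independent set $U$. With positive probability, there are no candidates in $(0,1]$, and the candidates in $(1,2]$ consist of exactly one for each member of $U$, all with $\ell\le1$. These candidates are accepted regardless of the initial ages. They reach every agent, so they determine all ages at time $2$. Such time blocks occur infinitely often in both directions, which gives the stationary version and the coupling. ∎

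### D. Proof of Fact 4

By stationarity, $p(a)$ is the average rate of events followed by a gap longer than $a$. Thus $p(0)=\mu$ and $p'=-(h+\lambda)p$. Here $\lambda(a)$ is the conditional mean of the total broadcast intensity of the neighbors, given age $a$.

This proves the formula for $p$, and $1=\int p\le\mu\,\mathbb E[T]=\mu$. Integrating $p'$ and $(mp)'$, and using (3), gives (5).

Since $p/S$ is nonincreasing, $p$ is a nonnegative mixture of the functions $S\mathbf 1_{[0,z]}$ with $z\in(0,\infty]$. The remaining claims are linear in $p$, so it suffices to check them for these functions. Optional stopping gives
$$
\int_0^zhS=F(z),\qquad \int_0^zS=\mathbb E[v(T\wedge z)^2],\qquad 6\int_0^zmS=\mathbb E[v(T\wedge z)^4].
$$

Given $T>z$, the law of $v(z)$ is symmetric and unimodal on $[-1,1]$, since Gaussian convolution and restriction to this interval preserve these properties. It is therefore a mixture of centered uniform laws, and its fourth moment is at most $3/5$ of its second. Hence
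$$
F(z)\le6\int_0^zmS\le\frac25F(z)+\frac35\int_0^zS\le\int_0^zS, \tag{13}
$$
which proves the bounds on $6J$ in (4).

For $z\le2$, relation (3) gives $\int_0^z(a-m)S\le2F(z)$. For $z>2$, this integral is at most $\mathbb E[T^2]/2=5/6$, while $F(z)\ge1/2$. Thus $A\le J+2r$.

For (6), we need
$$\int_0^z\big(\sqrt\eta+\tfrac16\mathbf 1_{a\ge\eta}-m\big)S\,\mathrm da\ge0.$$
If $z\le\sqrt\eta$, this follows from $m(a)\le a$. Otherwise, (13) bounds the integral below by $\eta S(\sqrt\eta)-\eta/6$, which is nonnegative for small $\eta$. ∎
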